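\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\title{Langevin Monte Carlo of Arbitrary Order for Smooth Potentials\\
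from Target-Independent Step Sizes and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin Monte Carlo (LMC) is gradient descent with random perturbations. Its samples are biased, and high accuracy is usually obtained by changing the update or adding an accept--reject step. We show that for smooth targets it is enough to change the random inputs. We draw independent exponential step sizes with mean $h$, and we choose the signs of the Gaussian perturbations with slightly unfair coins that see neither the target nor the iterates. Suppose that the potential has a Lipschitz gradient, is strongly convex at large distances, and has $24p$ derivatives with enough moments. For small $h$, every iterate after a burn-in is then within $h^p$ of the target in total variation. To our knowledge, the best order previously obtained from target-independent inputs was two. If the potential also satisfies uniform analytic bounds, accuracy $\varepsilon$ takes $\operatorname{polylog}(1/\varepsilon)$ steps, and the ordinary average of a bounded function over $n$ steps has mean squared error $n^{-1}\operatorname{polylog}(n)$. In the strongly convex case these bounds are polynomial in the dimension, the condition number and the analyticity constant. Smoothness cannot be dropped. In dimension three, any target-independent inputs with step sizes in the usual stability range leave an error of at least $c_sn^{-8s}$ on some well-conditioned potential whose derivatives of orders $3$ to $s$ are bounded by one, for each $s\ge5$.
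\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning require samples from a density $\pi\propto e^{-U}$ on $\R^d$. The simplest sampler that uses the gradient of $U$ is the Langevin Monte Carlo (LMC) recursion
\begin{align}\label{equ: lmc}
\theta_k=\theta_{k-1}-h_k\nabla U(\theta_{k-1})+\eta_k ,
\end{align}
where usually $h_k=h$ and the $\eta_k$ are independent $\N(0,2hI_d)$ vectors. The inputs $(h_k,\eta_k)$ can be generated before the target is known. The drawback is a bias of order $h$, because of which the number of steps grows like a power of the inverse accuracy.

\citet{liu2023} proposed to improve LMC by keeping the recursion and designing its inputs. Langevin quasi-Monte Carlo generates the perturbations from a completely uniformly distributed sequence. Under convexity and bounded variation conditions, the error bound given for its sample average has the form $C_1n^{-1+\delta}+C_2h^{1/2}$. The design improves the first term. The bias remains, and in the experiments of that paper the error levels off at a floor attributed to the discretization.

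This raises a basic question. Is the floor a property of the recursion \eqref{equ: lmc}, or can it also be removed by a choice of inputs? One result in this direction is known. Averaging two consecutive Gaussian vectors reduces the bias to order $h^2$ \citep{lm2013,lmt2014}. We know of no target-independent inputs that go further. There is an evident obstacle: the higher-order errors of a gradient step are nonlinear expressions in the derivatives of $U$, and the inputs have no access to $U$.

We make three contributions. First, we construct inputs for which the bias of LMC is at most $h^p$ in total variation, for any prescribed $p\ge2$ (Theorem~\ref{thm: main}). The potential must have a Lipschitz gradient, be strongly convex at large distances, and have $24p$ derivatives with enough moments, and $h$ must be small. The step sizes are independent exponential variables with mean $h$. Every perturbation is still exactly Gaussian, and only the signs are adjusted. Second, we control the dependence on $p$ well enough to let it grow. For potentials that also obey uniform analytic bounds, LMC becomes a high-accuracy sampler, needing $\operatorname{polylog}(1/\varepsilon)$ steps (Corollary~\ref{cor: rates}). For bounded integrands, the mean squared error (MSE) of the sample average improves from the usual $n^{-2/3}$ to $n^{-1}\operatorname{polylog}(n)$. Third, we prove a lower bound for all target-independent inputs with stable step sizes (Theorem~\ref{thm: lower}). On well-conditioned three-dimensional potentials with $s$ controlled derivatives, the best attainable error is $n^{-\Theta(s)}$ for large $s$. Hence the smoothness of the target determines the attainable order, up to a constant factor.

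Section~\ref{sec: background} gives background and reviews earlier work. Section~\ref{sec: method} constructs the inputs. Section~\ref{sec: theory} states the guarantees, and Section~\ref{sec: examples} gives examples and limitations. The proofs of the theorems are in Appendix~\ref{sec: proofs}.

\section{Backgrounds}\label{sec: background}

We write $|x|$ for the Euclidean norm. For a finite signed measure $\mu$ we put $\mu(f)=\int f\,\rd\mu$ and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. A density is identified with the measure that it defines.

\subsection{Langevin Monte Carlo}

With the usual inputs, \eqref{equ: lmc} is the Euler scheme for the diffusion $\rd\theta=-\nabla U(\theta)\,\rd t+\sqrt2\,\rd W_t$, which leaves $\pi$ invariant. The expectation $\pi(f)$ is estimated by
\[
\hat\mu_n=\frac1n\sum_{k=1}^nf(\theta_k).
\]
For smooth problems the bias is of order $h$ \citep{talay1990}. This is sharp: for $U(x)=x^2/2$ the stationary variance is $1/(1-h/2)$. The MSE is of order $h^2+(nh)^{-1}$, which becomes $n^{-2/3}$ after tuning \citep{teh2016,vollmer2016}.

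\subsection{Target-independent inputs}

\begin{definition}[Oblivious LMC]
An oblivious LMC scheme is a joint distribution of $\theta_0$, $(h_k)$ and $(\eta_k)$. It is applied to a potential $U$ by running \eqref{equ: lmc}. The distribution may be tuned to a class of potentials, but it is the same for every member of the class.
\end{definition}

The inputs may be deterministic, non-Gaussian or arbitrarily dependent. Standard LMC with any fixed step size schedule is oblivious. So are Langevin quasi-Monte Carlo and the Leimkuhler--Matthews method, which takes $\eta_k=\sqrt{h/2}\,(\zeta_{k-1}+\zeta_k)$ with independent standard Gaussian $\zeta_k$. Metropolized algorithms are not oblivious.

\subsection{Related work}

Designed driving sequences for Markov chains were studied by \citet{owen2005} and \citet{chen2011}; see \citet{owen2026} for a recent survey. That work and \citet{liu2023} aim at the fluctuation of the sample average. We take from it the idea of modifying only the inputs, and we apply the idea to the bias.

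The closest earlier result is the second-order method of \citet{lm2013}. It was interpreted as a postprocessed integrator by \citet{vilmart2015} and has recently been extended to stochastic gradients \citep{ye2026}. Higher orders have been reached with additional stages or derivatives \citep{abdulle2014,laurent2020}, by solving differential equations along designed paths \citep{lyons2004}, and by combining chains with signed weights \citep{pages2018}. Sharp rates for several midpoint schemes are given by \citet{chen2026c}, who also use oscillating potentials for lower bounds on individual schemes.

Polylogarithmic dependence on the accuracy is known for the Metropolis-adjusted Langevin algorithm \citep{dwivedi2019}, for rejection samplers that use only gradients \citep{chen2026a,chen2026b}, and for Hamiltonian Monte Carlo with a collocation solver on suitable smooth targets \citep{lee2018}. These methods use the gradients in a more elaborate way than \eqref{equ: lmc}. Their dependence on the dimension is much better than what we prove, and we do not claim a better query complexity among unrestricted samplers.

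Some ingredients of our method have precedents. Exponential time steps were used by \citet{jansons2000} for exit time problems. Signs drawn with a bias that is linear in a running sum appear in the self-balancing walk of \citet{alweiss2021}. In optimization, \citet{altschuler2025} accelerate unmodified gradient descent through its step sizes alone.

\section{Sign flipping for LMC}\label{sec: method}

Fix an integer $p\ge2$ and a mean step size $h$, and set
\[
N=4p,\qquad B=\lceil h^{-1/2}\rceil,\qquad \ell=(4N+3)B .
\]
We take $h$ small enough that $B\ge8N^2$. Let $\clip(t)$ be the point of $[-1/\ell,1/\ell]$ closest to $t$.

\subsection{Sign-flipped LMC algorithm}

Algorithm~\ref{algo} keeps a positive scalar $w_k$ and a vector $y_k\in\R^d$. Both are functions of $\xi_1,\dots,\xi_k$ alone. The potential enters only in the last line of the loop, so the scheme is oblivious. The numbers $w_k$ are internal to the generator, and the samples are not reweighted.

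\begin{algorithm}[h]
\caption{Sign-flipped LMC}\label{algo}
\begin{algorithmic}
\Require order $p$, mean step size $h$, starting point $\theta_0$
\State $w_0\gets1$
\For{$k=1,2,\dots$}
\State Draw $\zeta_k\sim\N(0,I_d)$ and an exponential variable $h_k$ with mean $h$, independently
\State Compute $y_{k-1}$ from \eqref{equ: y} and set $c_k\gets\clip(\zeta_k\cdot y_{k-1}/w_{k-1})$
\State Draw $\epsilon_k=\pm1$ with probabilities $(1\pm c_k)/2$
\State $\xi_k\gets\epsilon_k\zeta_k$ and $w_k\gets w_{k-1}(1+\epsilon_kc_k)$
\State $\theta_k\gets\theta_{k-1}-h_k\nabla U(\theta_{k-1})+\sqrt{2h}\,\xi_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the driving sequence}

Let $a,b\in\R^B$ be the vectors of least Euclidean norm such that
\begin{align}\label{equ: filters}
\sum_{i=1}^Ba_iQ(i)=Q(0),\qquad \sum_{i=1}^Bb_iQ(i)=Q(1)-Q(0)
\end{align}
for every polynomial $Q$ of degree less than $N$. Put $a(z)=\sum_ia_iz^{i-1}$ and $b(z)=\sum_ib_iz^{i-1}$. On real sequences $u$ with $u_k=0$ for $k<0$, define
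\[
(Su)_k=u_{k-1},\qquad (X_ju)_k=\xi_{k,j}\,u_{k-1}\quad(1\le j\le d).
\]
From these operators we form
\begin{gather}
\bD_j=S\,a(S)X_j\,a(S),\qquad \bG=\frac12\sum_{j=1}^d\bD_j^2,\notag\\
\bY_j=\frac12\,b(S)X_j\,a(S)-\frac12\,a(S)\bD_j\sum_{m=1}^N\frac{\bG^m}{(m+1)!},
\qquad y_{k,j}=(\bY_jw)_k .\label{equ: y}
\end{gather}
If the intermediate sequences are stored, updating $y_k$ takes $O(dNB)$ arithmetic operations. We also set $\bV=\sum_jX_j\bY_j$, so that $(\bV w)_k=\xi_k\cdot y_{k-1}$. This operator is a linear combination of words of length at most $\ell$ in the letters $S,X_1,\dots,X_d$.

The \emph{reference law} is the law under which all $h_k$ and $\xi_k$ are independent, $h_k$ is exponential with mean $h$, and $\xi_k\sim\N(0,I_d)$. Its expectation is written $\E_0$, while $\E$ refers to Algorithm~\ref{algo}. Let $\mathcal F_k$ be generated by $(h_i,\xi_i)_{i\le k}$. Since $\clip$ is odd,
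\begin{align}\label{equ: w}
w_k=w_{k-1}\bigl(1+\clip((\bV w)_k/w_{k-1})\bigr),
\end{align}
and this recursion defines $w$ under either law.

\begin{proposition}\label{prop: density}
On $\mathcal F_k$, the law of the inputs of Algorithm~\ref{algo} has density $w_k$ with respect to the reference law. Each $\xi_k$ has distribution $\N(0,I_d)$.
\end{proposition}

\begin{proof}
Condition on the past and let $c(x)=\clip(x\cdot y_{k-1}/w_{k-1})$. Relative to $\N(0,I_d)$, the density of $\xi_k$ at $x$ is $\frac12(1+c(x))+\frac12(1-c(-x))=1+c(x)$. The product of these factors is $w_k$. Every word of $\bV$ contains an even number of letters $X_j$. By induction, $w_k$ is unchanged when all the $\xi_i$ change sign. Thus $\xi_k$ has a symmetric law. It equals $\zeta_k$ up to sign, so it is standard Gaussian.
\end{proof}

We now derive the identity behind \eqref{equ: y}. Let $\sE$ be the operator on measures induced by the move $x\mapsto x-h_1\nabla U(x)$. Let $\sH$ be convolution with $\N(0,2hI_d)$. One step of the reference chain is $P=\sH\sE$. Define
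\[
D_j=-\sqrt{2h}\,\partial_j,\qquad F_j=\text{multiplication by }-\sqrt{h/2}\,\partial_jU,\qquad \Gamma=\frac12\sum_jD_j^2,
\]
so that $\sH=e^\Gamma$. An exponential variable satisfies $\E\varphi(h_1)-\varphi(0)=h\,\E\varphi'(h_1)$. Apply this to $\varphi(t)=f(x-t\nabla U(x))$ with $f\in C_c^\infty$. Whenever $\sigma$ and the $F_j\sigma$ are finite measures, we obtain
\begin{align}\label{equ: memoryless}
\sE\sigma=\sigma+\sum_jD_j\sE F_j\sigma
\end{align}
in the sense of distributions. For $\sigma=\pi$ we have $F_j\pi=-\frac12D_j\pi$. Applying $\sH$ gives $\sH\pi=P\pi+\frac12\sum_jD_jPD_j\pi$, that is,
\begin{align}\label{equ: key}
\pi-P\pi=\frac12\sum_jD_j(P-1)D_j\pi-(e^\Gamma-1-\Gamma)\pi .
\end{align}

Identity \eqref{equ: key} is exact, and it expresses the one-step error without any explicit derivative of $U$. Its ingredients can be produced obliviously. Waiting one step applies $P$, and weighting by $\xi_{k,j}$ applies $D_jP$. The direct weights would be large and of both signs, so they would not define a probability law. However, $P^i$ applied to a derivative of $\pi$ is nearly a polynomial in $i$ for $i\le B$. The filters \eqref{equ: filters} use this to spread each weight over many steps, with $Pa(P)$ in place of $1$ and $Pb(P)$ in place of $P-1$. The resulting correction has size about $B^{-3/2}$ per step, which is small enough to be carried by a coin.

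\section{Theoretical guarantee}\label{sec: theory}

We normalize the Lipschitz constant of the gradient to one. An $L$-smooth potential is covered by passing to $U(\cdot/\sqrt L)$.

\begin{assumption}\label{assump: convex}
The gradient $\nabla U$ is $1$-Lipschitz. There are $M\in(0,1]$ and $R\ge0$ such that
\[
(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge M|x-y|^2\qquad\text{whenever }|x-y|\ge R.
\]
\end{assumption}

The case $R=0$ is the strongly convex setting of \citet{liu2023}, with condition number $1/M$. Taking $R>0$ allows several modes. Let $\theta_*$ be a minimizer of $U$.

\begin{assumption}\label{assump: smooth}
We have $U\in C^{24p}$. There is $\Lambda\ge1$ such that $\|\partial^\alpha U\|_{L^{24p}(\pi)}\le\Lambda^{|\alpha|}$ for all multi-indices with $1\le|\alpha|\le24p$.
\end{assumption}

\begin{theorem}[Bias of arbitrary order]\label{thm: main}
There are absolute constants $C_0,C_1$ with the following property. Let $p\ge2$, let Assumptions~\ref{assump: convex} and~\ref{assump: smooth} hold, and put
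\[
\K=2\,d\,p\,\Lambda\,M^{-1}e^{R^2/M},\qquad n_0=\lceil\K^{C_1}h^{-1}\log(1/h)\rceil .
\]
Run Algorithm~\ref{algo} with $h\le\K^{-C_0}$ and $|\theta_0-\theta_*|\le1/h$. Then
\begin{align}\label{equ: tv}
\|\law(\theta_n)-\pi\|\le h^p\qquad\text{for all }n\ge n_0 .
\end{align}
Moreover, for every measurable $f$ with $|f|\le1$ and every $n\ge1$,
\begin{align}\label{equ: mse}
\E(\hat\mu_n-\pi(f))^2\le\frac{8n_0}{n}+2h^p .
\end{align}
\end{theorem}

The integrand needs no regularity, so indicator functions are included. The restriction on $h$ is polynomial in $p$, which allows $p$ to grow with the desired accuracy.

\begin{corollary}[Rates]\label{cor: rates}
Let Assumption~\ref{assump: convex} hold.
\begin{enumerate}
\item[(i)] Suppose that $U\in C^\infty$ and that each derivative has at most polynomial growth. For every $\delta>0$ and every fixed $\theta_0$, Algorithm~\ref{algo} can be tuned so that $\E(\hat\mu_n-\pi(f))^2=O(n^{-1+\delta})$, uniformly over $|f|\le1$.
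\item[(ii)] Suppose that $\sup_x|\partial^\alpha U(x)|\le A^{|\alpha|}|\alpha|!$ for some $A\ge1$ and all $|\alpha|\ge2$, and that $|\theta_0-\theta_*|\le d/M$. For $\varepsilon\le1/8$, Algorithm~\ref{algo} can be tuned so that $\|\law(\theta_n)-\pi\|\le\varepsilon$ for all
\[
n\ge\bigl(d\,A\,M^{-1}e^{R^2/M}\log(1/\varepsilon)\bigr)^{C},
\]
where $C$ is an absolute constant. For $n\ge8$ it can be tuned so that the MSE of $\hat\mu_n$ is at most $(dAM^{-1}e^{R^2/M}\log n)^C/n$ for all $|f|\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The target has Gaussian tails, so Assumption~\ref{assump: smooth} holds for each $p$ with some $\Lambda$. Take $p>1/\delta$ and $h=n^{-1/p}$ in \eqref{equ: mse}.

(ii) For even $k$, integration by parts gives $\pi((\partial_jU)^k)\le(k-1)\pi((\partial_jU)^{k-2})$, so $\|\partial_jU\|_{L^k(\pi)}\le\sqrt k$. Hence Assumption~\ref{assump: smooth} holds with $\Lambda=24pA$. Take $p=\lceil\log_2(1/\varepsilon)\rceil$ and $h=\K^{-C_0}$. For the MSE, take $\varepsilon=1/n$.
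\end{proof}

Metropolized samplers reach high accuracy under two-sided Hessian bounds alone. The next theorem shows that oblivious schemes with stable step sizes cannot. Let $\mathcal U_s$ consist of the smooth potentials on $\R^3$ such that
\[
\tfrac12I\preceq\nabla^2U\preceq\tfrac32I,\qquad|\nabla U(0)|\le1,\qquad\sup_x|\partial^\alpha U(x)|\le1\quad(3\le|\alpha|\le s).
\]
For this class, the usual stability condition $h_k\le2/(L+M)$ reads $h_k\le1$.

\begin{theorem}[Smoothness limits the order]\label{thm: lower}
Let $\mathcal E_s(n)$ be the infimum of $\sup_{U\in\mathcal U_s}\|\law(\theta_n)-\pi\|$ over all oblivious LMC schemes with step sizes in $[0,1]$. There are constants $c_s,C_s>0$ such that, for all $n\ge2$,
\[
\mathcal E_s(n)\ge c_s\,n^{-8s}\quad(s\ge5),\qquad\qquad
\mathcal E_s(n)\le C_s\Bigl(\frac{\log n}{n}\Bigr)^{\lfloor s/24\rfloor}\quad(s\ge48).
\]
\end{theorem}

\section{Examples and limitations}\label{sec: examples}

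After rescaling, Corollary~\ref{cor: rates}(ii) covers three of the test problems in \citet{liu2023} when exact gradients are used. Bayesian linear regression has a quadratic potential. Logistic regression with a Gaussian prior is strongly convex, and its derivative bounds follow from Cauchy's estimate because the logistic function is bounded on $|\operatorname{Im}z|\le\pi/2$. The double well $U(x)=x^2/4-\frac12\log(1+x^2)$ has $U'(x)=x/2-x/(1+x^2)$. The second term is bounded on $|\operatorname{Im}z|\le1/2$, which gives both Assumption~\ref{assump: convex} and the derivative bounds. The crossed random effect model of that paper has an unbounded Hessian and is not covered.

Our results are theoretical. We have not optimized the absolute constants or run experiments, and the step size required by the proof is far smaller than those used in practice. Identity \eqref{equ: key} uses exact gradients and exponential step sizes. We do not know whether every order can be reached with a constant step size. Finally, the construction reduces the bias and leaves the variance bound at the Monte Carlo rate.

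\begin{thebibliography}{99}\small

\bibitem[Abdulle et~al.(2014)]{abdulle2014}
Abdulle, A., Vilmart, G., and Zygalakis, K.~C. (2014). High order numerical approximation of the invariant measure of ergodic SDEs. \emph{SIAM J. Numer. Anal.}, 52.

\bibitem[Altschuler and Parrilo(2025)]{altschuler2025}
Altschuler, J.~M. and Parrilo, P.~A. (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72.

\bibitem[Alweiss et~al.(2021)]{alweiss2021}
Alweiss, R., Liu, Y.~P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In \emph{Proceedings of STOC}.

\bibitem[Arnaudon et~al.(2006)]{arnaudon2006}
Arnaudon, M., Thalmaier, A., and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130.

\bibitem[Burkholder(1988)]{burkholder1988}
Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158.

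\bibitem[Chen et~al.(2026a)]{chen2026a}
Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

\bibitem[Chen et~al.(2026b)]{chen2026b}
Chen, F., Chewi, S., Rakhlin, A., and Zhang, M.~S. (2026b). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

\bibitem[Chen et~al.(2026c)]{chen2026c}
Chen, F., Chewi, S., Lu, J., and Zhang, M.~S. (2026c). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

\bibitem[Chen et~al.(2011)]{chen2011}
Chen, S., Dick, J., and Owen, A.~B. (2011). Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. \emph{Ann. Statist.}, 39.

\bibitem[Dwivedi et~al.(2019)]{dwivedi2019}
Dwivedi, R., Chen, Y., Wainwright, M.~J., and Yu, B. (2019). Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.}, 20.

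\bibitem[Hairer and Mattingly(2011)]{hairer2011}
Hairer, M. and Mattingly, J.~C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.

\bibitem[Jansons and Lythe(2000)]{jansons2000}
Jansons, K.~M. and Lythe, G.~D. (2000). Efficient numerical solution of stochastic differential equations using exponential timestepping. \emph{J. Stat. Phys.}, 100.

\bibitem[Laurent and Vilmart(2020)]{laurent2020}
Laurent, A. and Vilmart, G. (2020). Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. \emph{Math. Comp.}, 89.

\bibitem[Lee et~al.(2018)]{lee2018}
Lee, Y.~T., Song, Z., and Vempala, S.~S. (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

\bibitem[Leimkuhler and Matthews(2013)]{lm2013}
Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. \emph{Appl. Math. Res. Express}, 2013.

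\bibitem[Leimkuhler et~al.(2014)]{lmt2014}
Leimkuhler, B., Matthews, C., and Tretyakov, M.~V. (2014). On the long-time integration of stochastic gradient systems. \emph{Proc. R. Soc. A}, 470.

\bibitem[Liu(2023)]{liu2023}
Liu, S. (2023). Langevin quasi-Monte Carlo. arXiv:2309.12664.

\bibitem[Lyons and Victoir(2004)]{lyons2004}
Lyons, T. and Victoir, N. (2004). Cubature on Wiener space. \emph{Proc. R. Soc. A}, 460.

\bibitem[Owen(2026)]{owen2026}
Owen, A.~B. (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

\bibitem[Owen and Tribble(2005)]{owen2005}
Owen, A.~B. and Tribble, S.~D. (2005). A quasi-Monte Carlo Metropolis algorithm. \emph{Proc. Natl. Acad. Sci.}, 102.

\bibitem[Pag\`es and Panloup(2018)]{pages2018}
Pag\`es, G. and Panloup, F. (2018). Weighted multilevel Langevin simulation of invariant measures. \emph{Ann. Appl. Probab.}, 28.

\bibitem[Talay and Tubaro(1990)]{talay1990}
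Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stoch. Anal. Appl.}, 8.

\bibitem[Teh et~al.(2016)]{teh2016}
Teh, Y.~W., Thiery, A.~H., and Vollmer, S.~J. (2016). Consistency and fluctuations for stochastic gradient Langevin dynamics. \emph{J. Mach. Learn. Res.}, 17.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vilmart(2015)]{vilmart2015}
Vilmart, G. (2015). Postprocessed integrators for the high order integration of ergodic SDEs. \emph{SIAM J. Sci. Comput.}, 37.

\bibitem[Vollmer et~al.(2016)]{vollmer2016}
Vollmer, S.~J., Zygalakis, K.~C., and Teh, Y.~W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{J. Mach. Learn. Res.}, 17.

\bibitem[Ye et~al.(2026)]{ye2026}
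Ye, X., Wang, Y., Lin, G., and Kong, C.~X. (2026). Stochastic gradient Leimkuhler--Matthews integrator with second order discretization error. arXiv:2610.24781.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec: proofs}

\subsection{Proof of Theorem~\ref{thm: main}}

We show that the laws of the iterates nearly satisfy a linear recursion, that $\pi$ is nearly a fixed point of this recursion, and that the recursion is stable.

Translate so that $\theta_*=0$. The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. We choose $C_1$ first and then take $C_0$ sufficiently large. Since $\K\ge2$, each factor $\K^C$ below can then be absorbed into any fixed negative power of $h$. In particular,
\[
B\ge8N^2,\qquad 4\ell\le1/h,\qquad 48p\ell\le n_0\le h^{-9/8}.
\]
The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

For $\bj\in\{1,\dots,d\}^k$ write $D_\bj=D_{j_1}\cdots D_{j_k}$, and define $F_\bj$ in the same way. The operator $D_\bj\sH$ is convolution with a Gaussian density times a product of Hermite polynomials. By Cauchy--Schwarz its norm is at most $\sqrt{k!}$. Thus, if we set
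\[
\|\sigma\|_*=\max\{\|\sigma\|,\|D_1\sigma\|,\dots,\|D_d\sigma\|\},
\]
then $\|P\sigma\|_*\le\|\sigma\|$. Taylor's formula for the heat semigroup reads
\begin{align}\label{equ: taylor}
\sH=\sum_{m<r}\frac{\Gamma^m}{m!}+\sH_r\Gamma^r,\qquad \sH_r=\int_0^1\frac{(1-t)^{r-1}}{(r-1)!}e^{t\Gamma}\,\rd t ,
\end{align}
where $\sH_r$ is convolution with a positive measure of mass $1/r!$.

For a polynomial $W$ in $S,X_1,\dots,X_d$, let $\widehat W$ be the operator obtained by substituting $P$ for $S$ and $D_jP$ for $X_j$. Suppose that $u_{k-1}$ is integrable and $\mathcal F_{k-1}$-measurable, and let $\mu=\E_0[u_{k-1}\delta_{\theta_{k-1}}]$. Then $\E_0[u_{k-1}\delta_{\theta_k}]=P\mu$, and Gaussian integration by parts gives $\E_0[\xi_{k,j}u_{k-1}\delta_{\theta_k}]=D_jP\mu$. Iterating, for a word $W$ of length $i$ and an integrable $\mathcal F_{k-i}$-measurable $u_{k-i}$,
\begin{align}\label{equ: rep}
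\E_0[(Wu)_k\,\delta_{\theta_k}]=\widehat W\,\E_0[u_{k-i}\,\delta_{\theta_{k-i}}].
\end{align}

\begin{lemma}[The filters]\label{lem: filters}
We have $|a|\le6NB^{-1/2}$ and $|b|\le12N^3B^{-3/2}$. Both $a(z)$ and $b(z)$ have weight at most $6N$. Each of $za(z)-1$ and $zb(z)-(z-1)$ equals $(z-1)^N$ times a polynomial of weight at most $6NB^N$.
\end{lemma}

\begin{proof}
Let $\deg Q<N$ and $Q_*=\max_{[0,B]}|Q|$. Markov's inequality for polynomials gives $|Q'|\le2N^2Q_*/B$ on $[0,B]$. Hence $|Q|\ge Q_*/2$ on a subinterval of length $B/(4N^2)\ge2$. This subinterval contains at least $B/(8N^2)$ of the integers $1,\dots,B$. Therefore
\[
Q_*\le6NB^{-1/2}\Bigl(\sum_{i=1}^BQ(i)^2\Bigr)^{1/2}.
\]
Now $|Q(0)|\le Q_*$ and $|Q(1)-Q(0)|\le2N^2Q_*/B$. The Riesz representation theorem gives the bounds on $|a|$ and $|b|$, and Cauchy--Schwarz bounds the weights.

For the last claim, expand
\[
z^i=\sum_{r<N}\binom ir(z-1)^r+(z-1)^N\sum_{t=0}^{i-N}\binom{i-1-t}{N-1}z^t .
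\]
The final sum has weight $\binom iN\le B^N$. Multiply by $a_i$ or $b_i$, sum over $i$, and apply \eqref{equ: filters} to $Q(i)=\binom ir$.
\end{proof}

\begin{lemma}[Slow variation]\label{lem: slow}
For every word $W$ of length less than $6N$ in the letters $D_j,F_j$,
\[
\|(P-1)^NW\pi\|_*\le(\K^Ch)^N .
\]
\end{lemma}

\begin{proof}
Put $\tau=6N\Lambda\sqrt{2h}$, $\Theta=3d\sqrt N$ and $\bar\tau=\Theta\tau\le1$. Let $W$ have length $k\le6N=24p$. By the product rule, $W\pi$ is a sum of at most $k!$ terms $c\,\pi\prod_i\partial^{\alpha_i}U$, with $|c|\le(2h)^{k/2}$, $|\alpha_i|\ge1$ and $\sum_i|\alpha_i|=k$. H\"older's inequality and Assumption~\ref{assump: smooth} give $\|W\pi\|\le\tau^k$. Consequently $\|W\pi\|_*\le\tau^k$ when $k<6N$.

Suppose next that $k<2N$. Let $T_i=\sum_{\bj}D_\bj F_\bj$, where $\bj$ runs over sequences of length $i$. Iterating \eqref{equ: memoryless} $2N$ times and using \eqref{equ: taylor} gives
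\begin{align}\label{equ: expansion}
(P-1)W\pi=\sum_{l=1}^{2N-1}A_lW\pi+\mathrm{Rem},\qquad A_l=\sum_{m+i=l}\frac{\Gamma^m}{m!}T_i ,
\end{align}
where
\[
\mathrm{Rem}=\sum_{i<2N}\sH_{2N-i}\Gamma^{2N-i}T_iW\pi+\sum_{\bj\in\{1,\dots,d\}^{2N}}D_\bj\sH\,\sE F_\bj W\pi .
\]
Here $A_l$ is a combination of words of length $2l$, of weight at most $2d^l$. All words in \eqref{equ: expansion} have length less than $6N$, and
\[
\|\mathrm{Rem}\|_*\le d^{2N}\tau^{k+4N}+d^{2N}\sqrt{(2N+1)!}\;\tau^{k+2N}\le\tau^k\bar\tau^{2N}.
\]

We claim that, for all $i\ge0$ and all words $W$ of length $k<6N$,
\[
\|(P-1)^iW\pi\|_*\le4^i\,\Theta^{-k}\,\bar\tau^{\min(k+2i,\,2N)} .
\]
If $i=0$ or $k\ge2N$, this follows from the bound $2^i\tau^k$. Otherwise, apply $(P-1)^{i-1}$ to \eqref{equ: expansion} and use induction on $i$. The result is at most
\[
4^{i-1}\Theta^{-k}\bar\tau^{\min(k+2i,\,2N)}\Bigl(\sum_{l\ge1}2d^l\Theta^{-2l}+1\Bigr),
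\]
and the last factor is less than $4$. This proves the claim. Taking $i=N$ gives the bound $(4\bar\tau^2)^N\le(\K^Ch)^N$.
\end{proof}

\begin{lemma}[Consistency]\label{lem: consistency}
We have $\|P\pi+\widehat\bV\pi-\pi\|\le h^{1.8p}$. The weight of $\bV$ is at most $h^{-p}-2$.
\end{lemma}

\begin{proof}
Let $J=Pa(P)$ and $J'=Pb(P)$. Then $\widehat\bD_j=JD_jJ$ and
\[
\widehat\bV=\frac12\sum_jD_jJ'D_jJ-\frac12\sum_jD_jJ\,\widehat\bD_j\sum_{m=1}^N\frac{\widehat\bG^m}{(m+1)!}.
\]
This is a combination, of weight at most $d^{N+1}$, of products with at most $4N+3$ factors $J$ or $J'$. No two letters $D_j$ are adjacent in these products. Expanding the filters shows that $\bV$ has weight at most $d^{N+1}(6N)^{4N+3}\le\K^{Cp}$, which proves the second claim.

By Lemma~\ref{lem: filters}, $\|J\sigma\|_*$ and $\|J'\sigma\|_*$ are at most $6N\|\sigma\|$. If $\sigma=D_\bj\pi$ and $\bj$ has length at most $2N+1$, then Lemmas~\ref{lem: filters} and~\ref{lem: slow} give
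\[
\|(J-1)\sigma\|_*\le\omega,\qquad\|(J'-(P-1))\sigma\|_*\le\omega,\qquad\omega:=6N(\K^CBh)^N .
\]
In each product applied to $\pi$, replace $J$ by $1$ and $J'$ by $P-1$, one factor at a time from the right. The factor being replaced always acts on such a $\sigma$. Each replacement therefore changes the product by at most $(6N)^{4N+2}\omega$ in norm. After all replacements, $\widehat\bV\pi$ has become
\[
\frac12\sum_jD_j(P-1)D_j\pi-\sum_{m=2}^{N+1}\frac{\Gamma^m}{m!}\pi .
\]
By \eqref{equ: key} and \eqref{equ: taylor}, this differs from $\pi-P\pi$ by $\sH_{N+2}\Gamma^{N+2}\pi$. That measure has norm at most $(d\tau^2)^{N+2}$, with $\tau$ as in Lemma~\ref{lem: slow}. Since $Bh\le2\sqrt h$, the total error is at most $(\K^C\sqrt h)^N\le h^{0.45N}=h^{1.8p}$.
\end{proof}

Let $q=16p$. For a sequence $u$ adapted to $(\mathcal F_k)$, put $\|u\|_q=\sup_k(\E_0|u_k|^q)^{1/q}$. Burkholder's square function inequality \citep{burkholder1988} and Minkowski's inequality show that martingale differences $m_i$ satisfy
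\begin{align}\label{equ: burkholder}
\Bigl\|\sum_im_i\Bigr\|_{L^q}\le q\Bigl(\sum_i\|m_i\|_{L^q}^2\Bigr)^{1/2}.
\end{align}

\begin{lemma}[Size of the correction]\label{lem: small}
There is $v\le\K^Ch^{3/4}$ such that $\|\bV u\|_q\le v\|u\|_q$ for all adapted $u$. For every $k\ge\ell$, the clipping error $\Delta_k=w_k-w_{k-1}-(\bV w)_k$ satisfies $\E_0|\Delta_k|\le h^{2p}$.
\end{lemma}

\begin{proof}
The variables $(X_ju)_k$ are martingale differences with $L^q$ norm at most $q\|u\|_q$. By \eqref{equ: burkholder}, the operators $a(S)X_j$ and $b(S)X_j$ have norms at most $q^2|a|$ and $q^2|b|$. The operator $a(S)$ has norm at most $6N$. Hence $\bD_j$ has norm at most $\K^CB^{-1/2}$, and $\bG$ has norm at most $\K^CB^{-1}\le1$. Both terms of $\bY_j$ then have norm at most $\K^CB^{-3/2}$. The same holds for $\bV$, which proves the first claim.

Fix $k\ge\ell$. Let $u_i=w_i/w_{k-\ell}$ for $k-\ell\le i<k$, and let $u_i=0$ otherwise. By \eqref{equ: w}, $1/3\le u_i\le3$ in this range. We have $(\bV w)_k=w_{k-\ell}Z$ with $Z=(\bV u)_k$. Apply the first claim conditionally on $\mathcal F_{k-\ell}$, counting time from $k-\ell$. This gives $\E_0[|Z|^q\mid\mathcal F_{k-\ell}]\le(3v)^q$. Clipping has an effect only if $|Z|>1/(3\ell)$, and then $|\Delta_k|\le w_{k-\ell}|Z|$. Since $\E_0w_{k-\ell}=1$,
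\[
\E_0|\Delta_k|\le(3\ell)^{q-1}(3v)^q\le(\K^Ch^{1/4})^{16p}\le h^{2p}.\qedhere
\]
\end{proof}

The next lemma uses standard arguments: a coupling by change of measure as in \citet{arnaudon2006}, and the weighted distance of \citet{hairer2011}. We include the proof because the step sizes are random.

\begin{lemma}[Moments and mixing]\label{lem: mixing}
Let $\Sigma=(4R^2+2d)/M$.
\begin{enumerate}
\item[(i)] The second moments of $P^k\delta_x$ and $\pi$ are at most $(1-Mh)^k|x|^2+\Sigma$ and $\Sigma$, respectively. The iterates of Algorithm~\ref{algo} satisfy $\E|\theta_k|\le2/h$ for all $k$.
\item[(ii)] There is $\lambda\ge\K^{-C}$ such that every signed measure $\mu$ of total mass zero satisfies
\[
\|P^k\mu\|\le4e^{-\lambda hk}\int(1+|x|)\,|\mu|(\rd x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assumption~\ref{assump: convex} gives $(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge M|x-y|^2-2R^2$ for all $x,y$. As $\E h_1^2=2h^2$ and $h\le M/2$,
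\begin{align}\label{equ: contraction}
\E\bigl|x-y-h_1(\nabla U(x)-\nabla U(y))\bigr|^2\le(1-Mh)|x-y|^2+4hR^2 .
\end{align}
Take $y=0$ and add the noise variance $2hd$ to get the bound for $P^k\delta_x$. The bound for $\pi$ follows from $\pi(x\cdot\nabla U)=d$. In Algorithm~\ref{algo}, $h_k$ is independent of $\theta_{k-1}$. So \eqref{equ: contraction} and Minkowski's inequality give
\[
\|\theta_k\|_{L^2}\le(1-Mh/2)\|\theta_{k-1}\|_{L^2}+(2R+\sqrt{2d})\sqrt h .
\]
Hence $\|\theta_k\|_{L^2}\le|\theta_0|+\K^Ch^{-1/2}\le2/h$.

(ii) Let $k_1=\lceil1/h\rceil$. Run the reference chain from $x$ and put $\theta'_k=\theta_k+(1-k/k_1)(y-x)$ for $k\le k_1$. Then $\theta'_0=y$ and $\theta'_{k_1}=\theta_{k_1}$. The sequence $\theta'$ obeys the same recursion with $\xi_k$ replaced by $\xi_k+t_k$. The shift $t_k$ is determined by the past and $h_k$, and $|t_k|\le(h+h_k)|x-y|/\sqrt{2h}$. The chain rule and the data processing inequality for relative entropy give
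\[
\mathrm{KL}(P^{k_1}\delta_x\,\|\,P^{k_1}\delta_y)\le\frac12\sum_{k\le k_1}\E_0|t_k|^2\le\frac54k_1h|x-y|^2\le2|x-y|^2 .
\]
Two probability measures can be coupled to agree with probability at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{tsybakov2009}.

Now couple chains from $x$ and $y$ as follows. Use common inputs for $k_2=\lceil\log(16\Sigma)/(Mh)\rceil$ steps, and then couple the states $k_1$ steps later maximally. Write $s=|x|^2+|y|^2$. If $s\le8\Sigma$, then by \eqref{equ: contraction} the mean squared distance after the first stage is at most $1+4R^2/M$. By Jensen's inequality, the chains then meet with probability at least $\gamma=\frac12e^{-2-8R^2/M}$.

Let $\beta=\gamma/(4\Sigma)$ and $\mathsf d(x,y)=1_{\{x\ne y\}}(1+\beta s)$. For $x\ne y$, part (i) shows that the expectation of $\mathsf d$ after both stages is at most
\[
1-\gamma1_{\{s\le8\Sigma\}}+\beta(s/4+2\Sigma)\le(1-\gamma/2)\,\mathsf d(x,y).
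\]
For $s\le8\Sigma$ the last inequality is immediate. For $s>8\Sigma$, the left side is at most $1+\beta s/2$ and $\beta s>2\gamma$, so the ratio to $\mathsf d(x,y)$ is at most $(1+\gamma)/(1+2\gamma)\le1-\gamma/2$. Iterate, and use $\min(1,t)\le\sqrt t$. This gives
\[
\|P^k(\delta_x-\delta_0)\|\le4(1+|x|)e^{-\lambda hk},\qquad\lambda=\frac{\gamma}{4h(k_1+k_2)}\ge\K^{-C}.
\]
Finally, $P^k\mu=\int P^k(\delta_x-\delta_0)\,\mu(\rd x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
We prove the following statement. If $g$ is $\mathcal F_m$-measurable, $|g|\le1$ and $|f|\le1$, then
\begin{align}\label{equ: goal}
\bigl|\E[g\,(f(\theta_n)-\pi(f))]\bigr|\le h^p\qquad\text{for }n\ge m+n_0 .
\end{align}
The choice $g=1$ gives \eqref{equ: tv}. To get \eqref{equ: mse}, expand the square. At most $2n_0n$ pairs $(k,l)$ have $|k-l|<n_0$, and each contributes at most $4/n^2$. Every other pair contributes at most $2h^p/n^2$ by \eqref{equ: goal}.

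\emph{The linear recursion.} By increasing $m$, we may assume that $n=m+n_0$. Set
\[
e_k=\E[g\,\delta_{\theta_{m+k}}]-\E[g]\,\pi=\E_0[g\,w_{m+k}\,\delta_{\theta_{m+k}}]-\E[g]\,\pi\qquad(k\ge0),
\]
and $e_k=0$ for $k<0$. The second expression uses Proposition~\ref{prop: density}. Each $e_k$ has mass zero and norm at most $2$, and we must show that $\|e_{n_0}\|\le h^p$. Let $V_i$ be the part of $\widehat\bV$ that comes from words of length $i$, and define
\[
s_k=e_k-Pe_{k-1}-\sum_{i=1}^\ell V_ie_{k-i}.
\]
For $k\ge\ell$, formula \eqref{equ: rep} applied to $gw$ gives
\[
s_k=\E_0[g\,\Delta_{m+k}\,\delta_{\theta_{m+k}}]+\E[g]\,(P\pi+\widehat\bV\pi-\pi).
\]
Thus $\|s_k\|\le2h^{1.8p}$ for $k\ge\ell$, by Lemmas~\ref{lem: consistency} and~\ref{lem: small}. For $k<\ell$, the measure $s_k$ is a combination of weight at most $h^{-p}$ of measures $\widehat We_i$, where $W$ is a word. In particular $\|s_k\|\le2h^{-p}$.

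Solving the recursion gives
\begin{align}\label{equ: duhamel}
e_{n_0}=\sum_{k=0}^{n_0}\sum_{r\ge0}G^{(r)}_{n_0-k}s_k .
\end{align}
Here $G_t^{(r)}$ is the sum of all products $P^{t_0}V_{i_1}P^{t_1}\cdots V_{i_r}P^{t_r}$ with $t_0+\dots+t_r+i_1+\dots+i_r=t$.

\emph{Bounding $G_t^{(r)}$.} For $0\le t\le n_0$ let $u_t^{(0)}=1$ and $u_t^{(r+1)}=\sum_{i=1}^t(\bV u^{(r)})_i$. By \eqref{equ: rep} and induction, $G_t^{(r)}\delta_x=\E_0[u_t^{(r)}\delta_{\theta_t}]$ for the reference chain started at $x$. The summands defining $u^{(r+1)}$ are martingale differences. So \eqref{equ: burkholder} and Lemma~\ref{lem: small} give
\[
\|G_t^{(r)}\mu\|\le(q\sqrt{n_0}\,v)^r\|\mu\|\le h^{r/8}\|\mu\|\qquad(t\le n_0).
\]
The terms of \eqref{equ: duhamel} with $k\ge\ell$ therefore have total norm at most
\[
4n_0h^{1.8p}\le4h^{1.8p-9/8}\le h^p/3 .
\]
The terms with $k<\ell$ and $r\ge24p$ have total norm at most $\ell\cdot2h^{3p}\cdot2h^{-p}\le h^{2p-1}\le h^p/3$.

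\emph{The remaining terms.} Let $k<\ell$ and $r<24p$. In each product of $G^{(r)}_{n_0-k}$, the exponents $t_0,\dots,t_r$ add up to at least $n_0-24p\ell\ge n_0/2$. One of them is thus at least $n_0/(48p)$. The sum of the remaining terms is therefore a combination of measures
\[
\widehat{W'}\,P^t\,\widehat We_i,\qquad t\ge n_0/(48p),
\]
where $W$ and $W'$ are words. Its weight is at most $24p\ell\,(n_0h^{-p})^{24p}\le h^{-Cp^2}$.

The operator $\widehat{W'}$ has norm at most one, and $\widehat We_i$ has mass zero. By \eqref{equ: rep}, $\widehat W\delta_x$ is obtained by weighting the reference chain by a product of independent standard Gaussian variables. That product has $L^2$ norm one. Cauchy--Schwarz, the inequality $|e_i|\le\law(\theta_{m+i})+\pi$ and Lemma~\ref{lem: mixing}(i) give
\[
\int(1+|x|)\,|\widehat We_i|(\rd x)\le\int(1+\sqrt\Sigma+|x|)\,|e_i|(\rd x)\le h^{-2}.
\]
By Lemma~\ref{lem: mixing}(ii), the remaining terms have total norm at most $h^{-Cp^2}\exp(-\lambda hn_0/(48p))$. This is at most $h^p/3$ if $C_1$ is a sufficiently large absolute constant. Adding the three parts proves \eqref{equ: goal}.
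\end{proof}

\subsection{Proof of Theorem~\ref{thm: lower}}

For the upper bound, rescale by $L=3/2$. Assumptions~\ref{assump: convex} and~\ref{assump: smooth} then hold uniformly over $\mathcal U_s$ with $p=\lfloor s/24\rfloor$, and the minimizers lie in a fixed ball. Apply Theorem~\ref{thm: main} with $\theta_0=0$ and $h=C_s'\log n/n$, where $C_s'$ is large enough that $n_0\le n$ for large $n$. Capping the step sizes at one changes the run with probability at most $ne^{-1/h}$. Small $n$ are covered by enlarging $C_s$.

For the lower bound, we compare two responses to a rapidly oscillating perturbation. Accuracy in a direction transverse to the oscillation forces the points of gradient evaluation to be well separated. The oscillating parts of the gradient steps then cannot cancel, and they create excess variance along the oscillation. The auxiliary notation of the previous subsection is no longer in force.

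\emph{Test potentials.} Write $\theta=(x,y)\in\R^2\times\R$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $\Phi(y)=1+\int_{-\infty}^y\chi$, so that $1\le\Phi\le7$. Put
\[
\omega=C_*n^2,\qquad\delta=c_s'\,\omega^{-s},
\]
where $C_*$ is a large absolute constant and $c_s'$ is small. Constants denoted $C$ or implied by $O(\cdot)$ are absolute and do not depend on $C_*$. We use the potentials $U_\lambda=|\theta|^2/2+\lambda V$ with $\lambda\in\{0,\pm\delta\}$ and
\[
V(x,y)=G(y)\cos(u\cdot x+\varphi),\qquad G\in\{\Phi,\chi\},\quad|u|\le\omega,\quad\varphi\in\{0,\pi/2\}.
\]
They belong to $\mathcal U_s$ when $c_s'$ is small. Let $\pi_\lambda$ be the corresponding targets. Suppose that an oblivious scheme has error at most $\delta^4$ for all of them. We derive a contradiction, which proves that $\mathcal E_s(n)\ge\delta^4=c_sn^{-8s}$.

\emph{Expansion of the output.} Run the scheme with $\lambda=0$. Let $z_k=(x_k,y_k)$ be the point at which the $k$th gradient is evaluated, and let $Z$ be the output. Define
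\[
a_k=h_k\prod_{k<i\le n}(1-h_i),\qquad b_{kl}=a_l\,h_k\prod_{k<i<l}(1-h_i)\quad(k<l).
\]
Because $h_i\in[0,1]$, these numbers are nonnegative, $\sum_ka_k\le1$, $\sum_{k<l}b_{kl}\le1$ and $b_{kl}\ge a_ka_l$. With the same inputs and general $\lambda$,
\[
\theta_n=Z-\lambda\sum_ka_k\nabla V(\theta_{k-1}).
\]
The analogous formula holds at each earlier time, again with nonnegative coefficients of sum at most one. Derivatives of $V$ of order $j\le3$ are $O(\omega^j)$. Substituting the formula into itself gives, for all values of the inputs,
\[
\theta_n=Z+\lambda Z'+\lambda^2Z''+O(\delta^3\omega^5),\qquad
Z'=-\sum_ka_k\nabla V(z_k),\qquad Z''=\sum_{k<l}b_{kl}\nabla^2V(z_l)\nabla V(z_k).
\]

The event $\{|Z|>\delta^{-2}\}$ depends only on the inputs and has probability $O(\delta^4)$. Condition the inputs on its complement, and let $\E$ now denote the conditional expectation. The total variation errors remain $O(\delta^4)$, and $|\theta_n|\le\delta^{-2}+1$. Consequently $\E f(\theta_n)=\pi_\lambda(f)+O(\delta^2)$ whenever $|f(\theta)|\le1+|\theta|$.

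We use $f(\theta)=y$ and $f(\theta)=(1+x_{(1)}^2)^{1/2}$, where $x_{(1)}$ is the first coordinate. Both have bounded derivatives of orders one to three. Since $|V|\le7$, the first three derivatives of $\lambda\mapsto\pi_\lambda(f)$ are $O(1)$ for $|\lambda|\le1$. Take first and second central differences in $\lambda$, and use $\delta\omega^5\le1$. This gives
\begin{align}
\E[\nabla f(Z)\cdot Z']&=-\operatorname{Cov}_{\pi_0}(f,V)+O(\delta),\label{equ: first}\\
\E\bigl[\nabla f(Z)\cdot Z''+\tfrac12Z'\cdot\nabla^2f(Z)Z'\bigr]&=O(1).\label{equ: second}
\end{align}
To evaluate $Z''$, we differentiate in $z=(x,y)$ the identity
\begin{align}\label{equ: phases}
\sum_{\varphi}\nabla V(z)\cdot\nabla V(z_k)=\bigl(G(y)G(y_k)|u|^2+G'(y)G'(y_k)\bigr)\cos(u\cdot(x-x_k)).
\end{align}

\emph{Step 1: most of the weight lies in a slab.} Write $\chi_k=\chi(y_k)$. Apply \eqref{equ: first} with $f=y$ and $V=\Phi(y)$. Gaussian integration by parts gives
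\[
\E\sum_ka_k\chi_k=\pi_0(\chi(y))+O(\delta)\ge0.9 .
\]
The sum is at most one, so it is at least $1/2$ with probability at least $0.8$. On that event $\sum_ka_k^2\chi_k^2\ge1/(4n)$. Also $|Z_{(1)}|\le2$ with probability at least $0.9$. Hence
\begin{align}\label{equ: diagonal}
T:=\E\Bigl[(1+Z_{(1)}^2)^{-3/2}\sum_ka_k^2\chi_k^2\Bigr]\ge\frac1{Cn}.
\end{align}

\emph{Step 2: close pairs are rare.} Define a positive measure on $\R^2$, of mass at most $7$, by
\[
\nu=\E\sum_{k<l}b_{kl}\,\chi_l\,\Phi(y_k)\,\delta_{x_l-x_k},\qquad\hat\nu(u)=\int\cos(u\cdot x)\,\nu(\rd x).
\]
Apply \eqref{equ: second} with $f=y$ and $G=\Phi$, and sum over $\varphi$. By \eqref{equ: phases}, $|u|^2\hat\nu(u)=O(1)$. Together with $|\hat\nu|\le7$, this yields $|\hat\nu(u)|\le C|u|^{-3/2}$ for $0<|u|\le\omega$.

Fix a smooth even probability density $\psi$, supported in the unit disc, whose Fourier transform $\hat\psi$ is nonnegative. The self-convolution of an even bump function will do. On the unit disc $\hat\psi\ge\cos1\ge1/2$. For $0<r\le\omega$ it follows that
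\[
\nu(|x|\le1/r)\le2\int\hat\psi(rx)\,\nu(\rd x)=2\int\hat\nu(rv)\psi(v)\,\rd v\le Cr^{-3/2},
\]
because $|v|^{-3/2}$ is locally integrable in the plane. Summing over dyadic annuli gives
\begin{align}\label{equ: pairs}
\int(1+\omega|x|)^{-2}\,\nu(\rd x)\le C\omega^{-3/2}.
\end{align}

\emph{Step 3: the diagonal terms cannot be cancelled.} Take $G=\chi$ and $f=(1+x_{(1)}^2)^{1/2}$. Then
\begin{align*}
\sum_\varphi(Z'_{(1)})^2&=u_1^2\sum_{k,l}a_ka_l\chi_k\chi_l\cos(u\cdot(x_l-x_k)),\\
\sum_\varphi Z''_{(1)}&=-u_1\sum_{k<l}b_{kl}\bigl(\chi_k\chi_l|u|^2+\chi'(y_k)\chi'(y_l)\bigr)\sin(u\cdot(x_l-x_k)).
\end{align*}
Sum \eqref{equ: second} over $\varphi$, put $u=\omega v$, and integrate against $\psi(v)\,\rd v$. The terms with $k=l$ contribute $c\,\omega^2T$, where $c=\frac12\int v_1^2\psi>0$.

The Fourier transforms of $v_1^2\psi$ and $v_1|v|^2\psi$ are bounded by $C(1+|x|)^{-2}$. The first two derivatives of $f$ are bounded by one, $a_ka_l\le b_{kl}$, and $\chi_k\le\Phi(y_k)$. By \eqref{equ: pairs}, the terms of $(Z'_{(1)})^2$ with $k\ne l$ contribute $O(\omega^{1/2})$, and the terms of $Z''_{(1)}$ containing $|u|^2$ contribute $O(\omega^{3/2})$. The terms containing $\chi'$ contribute $O(\omega)$. We conclude that $T\le C\omega^{-1/2}$.

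Together with \eqref{equ: diagonal}, this gives $\omega\le Cn^2$. That contradicts $\omega=C_*n^2$ when $C_*$ is large. \qed

\end{document}
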